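# Serving Cooperative Tasks with Time Windows: Price of Anarchy Bounds beyond Simple Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quality of Nash equilibria when robots plan their own trajectories to serve cooperative tasks with time windows. Yazıcıoğlu, Bhat and Aksaray bounded the price of anarchy (PoA) of their planning game by $\max(m/n,1)$ when all $n$ robots share one station and each of the $m$ tasks needs one robot for one step. Their game has unbounded PoA once a task needs two robots. We keep the action sets and the unilateral updates, and redesign the utilities. Suppose that each task needs a given number of robots, at most $K$, at the same time. For any number of stations with at least $n_{\min}\ge K$ robots each, we obtain a potential game with PoA below $1+H/(1-(K-1)/n_{\min})$, where $H\le 1+\ln K$ depends only on the set of requirements. No task-by-task potential design beats $H-K/n$ with one station, and none has bounded PoA with two stations of $K-1$ robots. For a single station, we also extend the $m/n$ bound to all monotone binary tasks, and we give an anonymous design with PoA below $4.1$ when all tasks have the same requirement. Finally, we characterize the best single-station PoA of task-by-task potential designs exactly, when the robots may be confined to an arbitrary common set of routes.

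## 1 Introduction

Teams of mobile robots are often sent on jobs that none of them can do alone, such as lifting a heavy load or imaging a site from several viewpoints at once. When these jobs have deadlines, the robots must agree on where and when to meet. One way to do so without a central planner is to give each robot a utility function and let it revise its own plan (e.g., [1, 3]). The outcome is a Nash equilibrium, whose worst-case quality is measured by the price of anarchy (PoA).

Yazıcıoğlu, Bhat and Aksaray [17] applied this approach to the *distributed task execution* (DTE) problem, using marginal contribution utilities. They proved that $\mathrm{PoA}\le\max(m/n,1)$ if the $n$ robots share one station and all $m$ tasks are *simple*, i.e., need one robot for one step [17, Theorem 3]. They also showed that one task needing two robots can make the PoA arbitrarily large [17, Example 3].

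For simple tasks the objective is a coverage function, so more is known. Marginal contribution utilities have PoA at most $2$ [16], and at most $2-1/n$ with one station [10]. Gairing's utilities achieve $e/(e-1)$, with a small improvement for finite $n$ [8]. The linear programming theory in [11, 12] also treats supermodular values, but it assumes that one agent alone generates positive value. Other studies obtain guarantees by letting groups of agents deviate together (e.g., [2, 6]). We know of no earlier design that bounds the PoA under unilateral deviations when a task is worthless until several robots arrive.

This paper gives such designs. Robots at the same station have the same action set, so each can copy another's trajectory. If the utilities reward copying by the right amount, the equilibrium conditions exclude plans that scatter the robots over unfinished tasks. We improve on [17, Theorem 3] in four ways:

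1. For tasks that need up to $K$ robots simultaneously, and any number of stations with at least $K$ robots each, we bound the PoA independently of the number and values of the tasks (Theorem 1).
2. For one station and arbitrary monotone binary tasks that $k$ robots can complete, we obtain $\max(m/\lfloor n/k\rfloor,1)$ up to an arbitrarily small error (Theorem 2). The theorem of [17] is the case of simple tasks.
3. For one station and tasks that all need the same number of robots simultaneously, we obtain $\mathrm{PoA}<4.1$ without using robot identities. For simple tasks we obtain $1/(1-(1-1/n)^n)$, which is below Gairing's bound for every $n\ge2$ (Theorem 3 and Corollary 1).
4. We prove lower bounds for all local designs, as defined in Section 3. Theorem 1 is optimal up to an additive constant for one sufficiently large station, and its condition on station sizes cannot be relaxed to $K-1$ (Theorem 4). Theorem 3 is exactly optimal when arbitrary route libraries are allowed (Theorem 5).

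Several ingredients come from earlier work. Grouping robots into coalitions is classical [15], and the rule that we apply to the groups is a rescaled form of Gairing's. Potentials that average the objective over subsets of a solution are due to Filmus and Ward [7]; ours also duplicate trajectories, following the model of Moran [9] and Ewens [5]. Our upper bounds are smoothness arguments [14], with deviations averaged over all optimal actions as in [4]. The use of duality to construct worst cases follows [11].

Section 2 states the problem, and Section 3 collects the game theoretic notions. Section 4 constructs the utilities. Section 5 proves the guarantees and the lower bounds, and Section 6 closes the paper.

## 2 Problem Formulation

This section recalls the DTE problem of [17].

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and use $\mathbb 1[\cdot]$ for an indicator. The vector $x^{i\leftarrow a}$ is $x$ with its $i$th entry replaced by $a$.

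### 2.2 Formulation

The robots $i\in[n]$ move on a finite 2D grid with obstacles for $T$ steps. In each step a robot stays in place or moves to one of the at most eight adjacent free cells. Cells have unlimited capacity. The set $\mathbf P_i$ consists of the trajectories that start and end at the station of robot $i$. Station $s$ hosts a set $R_s$ of $n_s\ge1$ robots, and $n_{\min}=\min_s n_s$.

Task $j\in[m]$ has a location $\ell_j$, an arrival time $t^a_j$, a window of $L_j$ slots and a value $\bar v_j>0$. Windows at the same location do not overlap. A trajectory $\mathbf p_i$ *serves* slot $t\in[L_j]$ if it is at $\ell_j$ at times $t^a_j+t-1$ and $t^a_j+t$. Let $S_j(\mathbf p_i)$ be the set of slots that it serves. The counter vector $\mathbf c_j(\mathbf p)$ lists the number of robots serving each slot.

We consider *monotone binary* tasks: task $j$ is completed when $\mathbf c_j(\mathbf p)$ lies in a given upward closed *completion set* that excludes the zero vector. The objective is
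$$f(\mathbf p)=\sum_j\bar v_j\,\mathbb 1[\mathbf p\text{ completes } j].$$

The simulations and experiments in [17] use two kinds of tasks. A *threshold task* is completed if $\max \mathbf c_j\ge k_j$, and a *cumulative task* is completed if $\mathbf 1^{\mathrm T}\mathbf c_j\ge k_j$. A simple task is a threshold task with $k_j=1$. The thresholds come from a known set $\mathcal K=\{\kappa_1<\dots<\kappa_d=K\}\subseteq[n]$. With $\kappa_0=0$, define
$$H=\sum_{h=1}^d\frac{\kappa_h-\kappa_{h-1}}{\kappa_h}.$$
Then $1\le H\le1+\ln(K/\kappa_1)$. We have $H=1$ for a single threshold, and $H$ is the $K$th harmonic number for $\mathcal K=[K]$.

## 3 Game Theory Preliminaries

Robot $i$ has an action set $A_i\subseteq\mathbf P_i$ and a utility $U_i$ on $A=A_1\times\dots\times A_n$. A profile is a *Nash equilibrium* if no robot gains by changing its action alone. We assume that $f^*=\max_{A}f$ is positive and set
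$$\mathrm{PoA}=\frac{f^*}{\min\{f(\mathbf p):\mathbf p\text{ is a Nash equilibrium}\}}.$$
This agrees with the definition in [17] for the game studied there.

**Definition 1.** A *local design* assigns to each task a function $\phi_j(\mathbf p)$ of $(S_j(\mathbf p_1),\dots,S_j(\mathbf p_n))$. The function may depend on the team and on $\mathcal K$, but it depends on the task only through its window length and completion set. The utilities are
$$U_i(\mathbf p)=\sum_j\bar v_j\,[\phi_j(\mathbf p)-\phi_j(\mathbf p_{-i})],\tag{1}$$
where $\phi_j(\mathbf p_{-i})$ is evaluated with $S_j(\mathbf p_i)$ replaced by $\emptyset$. The design is *anonymous* if each $\phi_j$ is symmetric in the robots.

The design in [17] takes $\phi_j$ to be the indicator of completion. Under any local design, a unilateral move changes the utility of the moving robot and the *potential* $\Phi=\sum_j\bar v_j\phi_j$ by the same amount.

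In each round of the *best response* algorithm (BR), a uniformly random robot switches to a maximizer of its utility, unless it already plays one. In a finite potential game, BR reaches a Nash equilibrium with probability one [18].

## 4 Game Design

We fix the action sets and then construct two local designs.

### 4.1 Action Space Design

The *standard action sets* are those of [17]. They contain one trajectory for each inclusion-maximal set of (task, slot) pairs that the robot can serve. Robots at one station use the same representatives. By monotonicity, $f^*$ is then the optimum over all feasible trajectories.

More generally, *route libraries* are arbitrary nonempty sets $A_i\subseteq\mathbf P_i$ that coincide within each station. The standard action sets are a special case.

### 4.2 Utility Design with Platoons

Partition each $R_s$ into groups, called *platoons*. Each robot still chooses its own trajectory. For a robot $i$ in platoon $g$, its *offer* to task $j$ is the set $S_j(\mathbf p_i)$ if $|g|$ robots, each serving exactly these slots, would complete the task. Otherwise its offer is *blank*.

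Draw one representative from each platoon, uniformly and independently. Let $Z_j$ count the representatives whose offers to $j$ are nonblank. Let $\chi_j$ count the unordered pairs of robots that share a platoon and make the same nonblank offer to $j$. Given a function $F$ and a number $\eta>0$, the *platoon design* is
$$\phi_j=\mathbb E\,F(Z_j)+\eta\chi_j.\tag{2}$$
The first lemma shows that platoons act as units at equilibrium, however small $\eta$ is.

**Lemma 1.** *Let $\mathbf p$ be a Nash equilibrium under (2), with any route libraries. Then all members of a platoon make the same offer to each task. Let $e_{gj}\in\{0,1\}$ indicate that the offer of $g$ to $j$ is nonblank, and let $a_j=\sum_ge_{gj}$. Every task with $a_j\ge1$ is completed. Moreover, take any action available to a member of $g$, and let $e'_j$ indicate that it gives this member a nonblank offer to $j$. Then*
$$\sum_j\bar v_j\big[F(a_j-e_{gj}+e'_j)-F(a_j)-\eta|g|^2e_{gj}\big]\le0.\tag{3}$$

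*Proof.* For $i,l\in g$, consider two separate deviations from $\mathbf p$: robot $i$ takes $\mathbf p_l$, or robot $l$ takes $\mathbf p_i$. With the other platoons fixed, $\mathbb EF(Z_j)$ is affine in the number of nonblank offers in $g$. Its two changes therefore cancel.

If $i$ and $l$ make the same offer to $j$, then $\chi_j$ does not change. Otherwise, suppose that the offer of $i$ is nonblank and is made by $c$ members of $g$. The first deviation destroys $c-1$ pairs with this offer, and the second creates $c$ such pairs. The same holds with $i$ and $l$ exchanged. So the two changes in $\chi_j$ sum to the number of nonblank offers among the two, which is at least one.

Thus, if $i$ and $l$ disagree on any task, the two changes in $\Phi$ have a positive sum. This contradicts equilibrium. Hence $Z_j=a_j$, and a platoon with $e_{gj}=1$ completes $j$.

A deviating member of $g$ is its representative with probability $1/|g|$, and it lowers $\chi_j$ by at most $|g|e_{gj}$. The left side of (3) is therefore at most $|g|$ times the change in $\Phi$, which is nonpositive. ∎

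### 4.3 Utility Design with Copying

The second design is for one station and threshold tasks. It replaces the fixed platoons by a random partition.

A *copying scheme* is a probability distribution $r=(r_{il})$ on the pairs with $i\in[n]$ and $l\in\{0,\dots,n\}\setminus\{i\}$, such that every $r_{i0}>0$. It defines a Markov chain on partitions of $[n]$. In each step, draw $(i,l)$ from $r$. If $l\ge1$, move $i$ to the block of $l$. If $l=0$, *reset* $i$ by making it a singleton.

Runs driven by the same draws merge once $(1,0),\dots,(n,0)$ occur consecutively. The waiting time for this event has finite mean, so the chain converges to a unique stationary law. Let $N_k$ be the number of blocks of size at least $k$ under this law, and define
$$\rho_k(r)=\mathbb E\big[1-(1-k/n)^{N_k}\big].\tag{4}$$

For a threshold $k$, the same draws define a chain on vectors $x\in\{0,1,2,\dots\}^n$. If $l\ge1$, replace $x_i$ by $x_l$. If $l=0$, replace $x_i$ by a previously unused positive value with probability $k/n$, and by $0$ otherwise. Up to renaming the positive values, this chain is finite. Let $Q$ be its transition operator and $X^x_u$ its state after $u$ steps from $x$.

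Let $w_k(x)\in\{0,1\}$ indicate that some positive value occurs at least $k$ times in $x$. Define
$$\varphi_k(x)=\sum_{u\ge0}\big[\mathbb E\,w_k(X^x_u)-\mathbb E\,w_k(X^0_u)\big].\tag{5}$$
The series converges absolutely because coupled runs merge in finite mean time. After the merging event, each block consists of the robots whose entries descend from one reset. Each block independently carries its own positive value with probability $k/n$. Hence $\mathbb Ew_k(X_u^x)\to\rho_k(r)$, and telescoping gives
$$Q\varphi_k-\varphi_k=\rho_k(r)-w_k.\tag{6}$$

Let $x^j_i(\mathbf p)$ be the first slot of task $j$ served by robot $i$, or $0$ if there is none. Note that $w_{k_j}(x^j(\mathbf p))=1$ implies that $j$ is completed. The *copying design* is
$$\phi_j(\mathbf p)=\varphi_{k_j}(x^j(\mathbf p)).\tag{7}$$
The chain only defines the utilities; the robots still follow BR. The next lemma turns (6) into an inequality that holds against any comparison plan.

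**Lemma 2.** *Let $x,y\in\{0,1,2,\dots\}^n$, and let $y$ have $b$ positive entries. Then*
$$\sum_i\sum_{l\in[n]\setminus\{i\}}r_{il}\varphi_k(x^{i\leftarrow x_l})+\sum_i\frac{r_{i0}}n\sum_{l\in[n]}\varphi_k(x^{i\leftarrow y_l})-\varphi_k(x)\ \ge\ \rho_k(r)\mathbb 1[b\ge k]-w_k(x).\tag{8}$$

*Proof.* Let $*$ be a positive value absent from $x$, and let $a$ be any positive value. Run the chain from $x^{i\leftarrow a}$, $x^{i\leftarrow*}$, $x^{i\leftarrow0}$ and $0$ with common randomness. Use new values that differ from all the initial ones.

Let $D_u$ be the set of robots whose entries at time $u$ descend from the initial entry of $i$. The first three runs agree outside $D_u$, and on $D_u$ they equal $a$, $*$ and $0$, respectively. Hence
$$\varphi_k(x^{i\leftarrow a})\ge\varphi_k(x^{i\leftarrow*})\ge\varphi_k(x^{i\leftarrow0}).\tag{9}$$
Also,
$$\Delta_i(x):=\varphi_k(x^{i\leftarrow*})-\varphi_k(x^{i\leftarrow0})=\sum_{u\ge0}\Pr\big[|D_u|\ge k,\ w_k(X_u^{x^{i\leftarrow0}})=0\big].$$
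The fourth run is obtained from the third by setting some entries to zero. Therefore $0\le\Delta_i(x)\le\Delta_i(0)$. Equation (6) at $x=0$ gives $\frac kn\sum_ir_{i0}\Delta_i(0)=\rho_k(r)$.

By (6) and (9), the left side of (8) is at least
$$\rho_k(r)-w_k(x)+\frac{b-k}{n}\sum_ir_{i0}\Delta_i(x).$$
The last term is nonnegative if $b\ge k$, and it is always at least $-\rho_k(r)$. ∎

For $\theta>0$, the *uniform scheme* $r^\theta$ is
$$r_{il}=\frac1{n(n-1+\theta)}\quad(l\ge1),\qquad r_{i0}=\frac\theta{n(n-1+\theta)}.$$
We also allow $\theta=\infty$, where $r_{i0}=1/n$. Uniform schemes give anonymous designs.

For $\theta<\infty$, the series (5) has a finite form. Keep a uniformly random set of $a$ entries of $x$, and add entries one at a time until there are $n$. Each new entry copies any present entry with weight $1$, or is drawn as in a reset with weight $\theta$. Let $W_a(x)$ be the resulting mean of $w_k$.

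A step of the chain affects the law of the kept entries only if a kept robot resets or copies another kept robot. This has probability $\nu_a=\frac{a(a-1+\theta)}{n(n-1+\theta)}$, and it amounts to keeping $a-1$ entries and adding one. Thus $QW_a-W_a=\nu_a(W_{a-1}-W_a)$, where $W_n=w_k$ and $W_0$ is constant. Summing over $a$ and comparing with (6) gives
$$\varphi_k(x)=\sum_{a=1}^n\frac{W_a(x)-W_a(0)}{\nu_a}.$$

***Example 1:*** Take $n=2$ and $\mathcal K=\{1,2\}$, the setting in which [17, Example 3] has unbounded PoA. For $\theta=2/3$, the robots share a block with probability $3/5$, so $\rho_1=\rho_2=3/5$. If $c$ robots serve a task, then $\varphi_1=2c+w_1$ and $\varphi_2=\frac32c+w_2$. Theorem 3 below gives $\mathrm{PoA}\le5/3$.

### 4.4 Communication and Information Requirements

The term of task $j$ in (1) vanishes unless robot $i$ serves $j$. Apart from the constants of the design, a robot therefore needs only the specifications of its reachable tasks and the plans of the robots that can reach them, as in [17]. The platoon design also uses the platoon memberships, which can be fixed before any task arrives.

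## 5 Learning Dynamics

BR reaches an equilibrium under both designs, so each upper bound below applies to its limit from any initial plan.

### 5.1 Price of Anarchy

We first allow both cooperative tasks and several stations.

**Theorem 1.** *Consider threshold tasks with thresholds in $\mathcal K$, any number of stations with $n_{\min}\ge K$, and any route libraries. Let*
$$\alpha=\frac1H\Big(1-\frac{K-1}{n_{\min}}\Big).$$
*There are platoons and a function $F$ such that, for every $\eta>0$, the design (2) satisfies*
$$\mathrm{PoA}\le\frac{1+\eta n^2}{1-e^{-\alpha}}.\tag{10}$$
*For small $\eta$, this is less than $1+1/\alpha$. If $\mathcal K=[K]$, cumulative tasks with thresholds at most $K$ may also be included, with $\alpha/2$ in place of $\alpha$ in these bounds.*

*Proof.* At station $s$, put $M_h=\lceil\alpha n_s/\kappa_h\rceil$ and $M_{d+1}=0$. Form $M_h-M_{h+1}$ platoons of size $\kappa_h$ for each $h\in[d]$. The number of robots used is
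$$\sum_h(\kappa_h-\kappa_{h-1})M_h<\alpha n_sH+K\le n_s+1,$$
so there are enough robots. The remaining robots form singletons. For each $k\in\mathcal K$, station $s$ now has at least $\alpha n_s/k$ platoons of size at least $k$.

Let $F(a)=\delta_1+\dots+\delta_a$, where $\delta_a=\int_0^1z^{a-1}e^{-\alpha z}\,dz$ is positive and decreasing in $a$. Read $a\delta_a$ as $0$ when $a=0$. Integration by parts and the bound $e^{-\alpha z}\le1$ give
$$\alpha\delta_{a+1}-a\delta_a=1-e^{-\alpha}-\mathbb 1[a\ge1],\qquad a\delta_a\le\mathbb 1[a\ge1].\tag{11}$$

Let $\mathbf p$ be an equilibrium and $\mathbf q$ an optimal profile. For a platoon $g$ at station $s$, apply (3) to the action $\mathbf q_l$, with $l$ uniform in $R_s$. Let $\beta_{gj}$ be the mean of $e'_j$. The mean change in $F$ is $\beta_{gj}\delta_{a_j+1}$ if $e_{gj}=0$. If $e_{gj}=1$, it is
$$-(1-\beta_{gj})\delta_{a_j}\ge\beta_{gj}\delta_{a_j+1}-\delta_{a_j}.$$
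Sum over the platoons, using $\sum_g|g|^2\le n^2$. With $\beta_j=\sum_g\beta_{gj}$, we obtain
$$\sum_j\bar v_j\big[\beta_j\delta_{a_j+1}-a_j\delta_{a_j}-\eta n^2\mathbb 1[a_j\ge1]\big]\le0.\tag{12}$$

Suppose that $\mathbf q$ completes the threshold task $j$. Each robot $l\in R_s$ serving $j$ under $\mathbf q$ contributes $1/n_s$ to $\beta_{gj}$ for at least $\alpha n_s/k_j$ platoons. There are at least $k_j$ such robots in total, so $\beta_j\ge\alpha$. For the tasks that $\mathbf q$ does not complete, we use $\beta_j\ge0$. By (11), (12) and Lemma 1,
$$(1-e^{-\alpha})f^*\le(1+\eta n^2)\sum_j\bar v_j\mathbb 1[a_j\ge1]\le(1+\eta n^2)f(\mathbf p).$$
This proves (10). The bound for small $\eta$ follows from $e^\alpha-1>\alpha$.

Now let $\mathcal K=[K]$, and suppose that $\mathbf q$ completes a cumulative task $j$. A trajectory $\mathbf q_l$ serving $c_l\ge1$ of its slots gives a nonblank offer in every platoon of size at least $\lceil k_j/c_l\rceil$. Since $\sum_lc_l\ge k_j$,
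$$\beta_j\ge\sum_{l:\,c_l\ge1}\frac{\alpha}{\lceil k_j/c_l\rceil}\ge\alpha\sum_l\frac{\min(c_l,k_j)}{2k_j}\ge\frac\alpha2.$$
Keep the same platoons, define $F$ with $\alpha/2$, and repeat the argument. ∎

With one station, a bound in terms of $m$ needs no assumption on the form of the completion sets.

**Theorem 2.** *Consider one station, the standard action sets and $m$ monotone binary tasks. Let $k\le n$ be such that every task that the team can complete can be completed by $k$ robots; $k=n$ always qualifies. Partition the team into $n'=\lfloor n/k\rfloor$ platoons of size at least $k$, and let $F(a)=\min(a,1)$. Then*
$$\mathrm{PoA}\le\max(m/n',1)+\eta mn^2.$$

*Proof.* Let $\mathbf p$ be an equilibrium, and let $\tau'$ be the set of completable tasks with $a_j=0$. If $\tau'$ is empty, then $\mathbf p$ is optimal. Otherwise, let $j\in\tau'$ have the largest value $v$, so that $f^*\le f(\mathbf p)+|\tau'|v$.

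A trajectory that reaches $\ell_j$ as early as possible and leaves as late as possible serves every slot of $j$ that any trajectory can serve. Some standard action does the same, and it gives a nonblank offer to $j$ in every platoon. Let $u_g$ be the total value of the tasks to which $g$ alone makes a nonblank offer. Applying (3) to this action gives
$$v\le u_g+\eta n^2f(\mathbf p)\quad\text{for every } g.$$

If $v\le\eta n^2f(\mathbf p)$, then $f^*\le(1+\eta mn^2)f(\mathbf p)$. Otherwise every $u_g$ is positive, so $|\tau'|\le m-n'$. Since $\sum_gu_g\le f(\mathbf p)$, we also have $v\le(1/n'+\eta n^2)f(\mathbf p)$. Together these give $f^*\le(m/n'+\eta mn^2)f(\mathbf p)$. ∎

For $k=1$ we have $\chi_j=0$, so the error term can be dropped. With simple tasks, the game and the bound are then exactly those of [17, Theorem 3], whose counting argument we have followed. We turn next to the copying design.

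**Theorem 3.** *Consider one station, threshold tasks with thresholds in $\mathcal K$, and any route library. For every copying scheme $r$, the design (7) satisfies $\mathrm{PoA}\le1/\rho$, where $\rho=\min_{k\in\mathcal K}\rho_k(r)$.*

*Proof.* Let $\mathbf p$ be any profile and $\mathbf q$ an optimal one. Apply Lemma 2 to $x^j(\mathbf p)$ and $x^j(\mathbf q)$. If $\mathbf q$ completes $j$, then $x^j(\mathbf q)$ has at least $k_j$ positive entries. Multiplying by $\bar v_j$ and summing over the tasks gives
$$\sum_i\sum_{l\in[n]\setminus\{i\}}r_{il}\Phi(\mathbf p^{i\leftarrow\mathbf p_l})+\sum_i\frac{r_{i0}}n\sum_{l\in[n]}\Phi(\mathbf p^{i\leftarrow\mathbf q_l})-\Phi(\mathbf p)\ge\rho f^*-f(\mathbf p).\tag{13}$$
The left side is an average of gains from feasible unilateral deviations. At an equilibrium it is nonpositive. ∎

**Corollary 1.** *In the setting of Theorem 3, suppose that all tasks have the same threshold $k\le n$. The anonymous design with $\theta=(n-k+1)(e^{1/(2k)}-1)$ has $\mathrm{PoA}<4.1$. If $k=1$, the anonymous design with $\theta=\infty$ has*
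$$\mathrm{PoA}\le\frac1{1-(1-1/n)^n}.\tag{14}$$

*Proof.* For $\theta=\infty$, the stationary partition consists of $n$ singletons. This gives (14).

For finite $\theta$, we use the Ewens law [5, 13], which gives a partition $\Pi$ of $[n]$ the probability
$$\frac{\prod_{B\in\Pi}\theta\,(|B|-1)!}{\theta(\theta+1)\cdots(\theta+n-1)}.\tag{15}$$
It is generated by inserting the robots one at a time, each joining a block $B$ with weight $|B|$ or opening a new block with weight $\theta$. A step of $r^\theta$ removes a random robot and reinserts it by this rule. Since (15) is symmetric in the robots, it is the stationary law.

Put $\lambda=\frac kn\mathbb EN_k$ and $\Lambda(z)=\mathbb Ez^{N_k}$. The insertion rule shows that $N_k$ is stochastically increasing in $n$. By (15), given that $B$ is a block, the other blocks follow the Ewens law on $[n]\setminus B$. For $0<z\le1$, it follows that
$$\Lambda'(z)=\sum_{|B|\ge k}\Pr[B\in\Pi]\ \mathbb E[z^{N_k-1}\mid B\in\Pi]\ge\mathbb EN_k\cdot\Lambda(z).$$
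Integrating yields $\Lambda(z)\le e^{-(1-z)\mathbb EN_k}$ on $[0,1]$. Hence $\rho_k\ge1-e^{-\lambda}$.

Let $J$ be the size of the block of robot $1$. By symmetry, $\lambda=\mathbb E\big[\frac kJ\mathbb 1[J\ge k]\big]$. From (15),
$$\Pr[J=a]=\frac{\theta}{n-a+\theta}\prod_{c=1}^{a-1}\frac{n-c}{n-c+\theta},\qquad\text{so}\qquad\Pr[J>a\mid J\ge a]=\frac{n-a}{n-a+\theta}.$$
For our $\theta$, the last ratio is at least $e^{-1/(2k)}$ when $a<k$, and at most $e^{-1/(2k)}$ when $a\ge k$. Thus $\Pr[J\ge k]\ge e^{-1/2}$. Given $J\ge k$, the variable $(J-k)/k$ is stochastically dominated by an exponential variable of mean $2$. Therefore
$$\lambda\ge e^{-1/2}\int_0^\infty\frac{e^{-y}}{1+2y}\,dy=\frac12\int_{1/2}^\infty\frac{e^{-u}}u\,du>0.2798>\ln\frac{41}{31},$$
which gives $\rho_k>10/41$. ∎

For $n\ge2$, both (14) and Gairing's bound for $n$ agents [8] have the form $c/(c-1)$. His bound, which also covers unequal action sets, has
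$$c=\sum_{i=0}^{n-1}\frac1{i!}+\frac1{(n-1)(n-1)!}\le e+\frac1{(n-1)\,n!}.$$
In (14), $c=(1-1/n)^{-n}\ge e+e/(2n)$, so (14) is strictly smaller. The ratio in (14) is that of the greedy algorithm [10], but here it holds for every equilibrium.

### 5.2 Lower Bounds

Our first lower bounds use the standard action sets on grids without obstacles.

**Theorem 4.** *The following hold for every local design, with the standard action sets.*

*(a) For one station with $n\ge K$ robots, some instance with threshold tasks and thresholds in $\mathcal K$ has $\mathrm{PoA}\ge H-K/n$.*

*(b) For two stations with $K-1\ge1$ robots each, some instance whose tasks all have threshold $K$ has $\mathrm{PoA}=\infty$.*

*Proof.* (a) The grid is a row of $t_0$ cells, and $T=2t_0+dn+1$. For $h\in[d]$, a task of *stage* $h$ has threshold $\kappa_h$, value $\kappa_h-\kappa_{h-1}$, and one slot starting at time $t_0+hn$.

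There are $n$ *small sites*, each a single cell with one task of every stage. There is also a *large site* of $n$ consecutive cells, with $\lfloor n/\kappa_h\rfloor$ tasks of stage $h$ in distinct cells. Choose $t_0$ large enough to place the sites more than $dn$ apart.

Every site can be reached in time, but no trajectory serves two sites. Between stages, a robot can move between any two cells of the large site. So each standard action serves one task of every stage at a single site, and all such choices are available.

Let $\mathbf p$ maximize $\Phi$ among the profiles that use only small sites. For each robot, some small site is unused by the other $n-1$ robots. By locality, any action at the empty large site gives the robot the same utility as the action at that small site. Hence $\mathbf p$ is an equilibrium.

A small site with $a$ robots yields $\sum_{h:\,\kappa_h\le a}(\kappa_h-\kappa_{h-1})\le a$, so $f(\mathbf p)\le n$. The team can complete all tasks at the large site by regrouping between stages. Thus
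$$f^*\ge\sum_h(\kappa_h-\kappa_{h-1})\lfloor n/\kappa_h\rfloor\ge nH-K.$$

(b) After translating coordinates, put the stations at $(\pm K,0)$ and let $T=2K+1$. Put one task at $(0,0)$, and one at each of the cells $(\pm2K,y)$ with $y\in[K-1]$. All tasks have value $1$ and one slot starting at time $K$. A standard action serves either the central task or one of the $K-1$ outer tasks on the robot's own side.

Let $\mathbf p$ maximize $\Phi$ among the profiles that avoid the central task. Each robot can reach an outer task that no other robot uses. As in (a), $\mathbf p$ is therefore an equilibrium. No outer task can be completed, so $f(\mathbf p)=0$. The $2K-2\ge K$ robots can complete the central task, so $f^*=1$. ∎

For one station with $n\ge2KH$, Theorems 1 and 4 place the best worst-case PoA of a local design between $H-\frac12$ and $H+2$. For $\mathcal K=[K]$, this is $\ln K+O(1)$. When route libraries are allowed, we can characterize the optimum for every $n$.

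**Theorem 5.** *Fix one station with $n$ robots and a set $\mathcal K\subseteq[n]$. Measure a design by the supremum of its PoA over all instances with threshold tasks, thresholds in $\mathcal K$, and an arbitrary route library. The infimum of this quantity is*
$$\Big(\sup_r\min_{k\in\mathcal K}\rho_k(r)\Big)^{-1}\ \text{ over local designs},\qquad\Big(\sup_\theta\min_{k\in\mathcal K}\rho_k(r^\theta)\Big)^{-1}\ \text{ over anonymous local designs}.$$

*Proof.* Theorem 3 gives the upper bounds. For the lower bounds, fix a design and a window length $L$, and let $\bar\rho$ be the relevant supremum.

Let $x\in\mathcal X=\{0,\dots,L\}^n$ mean that robot $i$ serves only slot $x_i$, or no slot if $x_i=0$. A task with threshold $k$ is then completed exactly when $w_k(x)=1$. Let $\psi_k(x)$ be the value of the design's function for such a task. On $\mathcal K\times\mathcal X$, define
$$\begin{aligned}
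G_{il}(k,x)&=\psi_k(x^{i\leftarrow x_l})-\psi_k(x)\qquad(l\in[n]\setminus\{i\}),\\
G_{i0}(k,x)&=\Big(1-\frac kn\Big)\psi_k(x^{i\leftarrow0})+\frac k{nL}\sum_{t=1}^L\psi_k(x^{i\leftarrow t})-\psi_k(x),\\
G_*(k,x)&=w_k(x)-\bar\rho-n^2/L.
\end{aligned}$$

We claim that some distribution $\pi$ on $\mathcal K\times\mathcal X$ gives all these functions a nonpositive mean. Suppose not. By the separating hyperplane theorem, some nonnegative combination $\sum r_{il}G_{il}+\zeta G_*$ is strictly positive everywhere. The domain is finite, so we may perturb all coefficients to be positive and then scale them so that $r$ is a copying scheme. If the design is anonymous, averaging over permutations of the robots preserves positivity and makes $r$ a uniform scheme. In either case, some $k\in\mathcal K$ has $\rho_k(r)\le\bar\rho$.

Run the vector chain of Section 4.3 for this $k$, but draw each new positive value independently and uniformly from $[L]$. Under its stationary law, $\sum r_{il}G_{il}(k,\cdot)$ has mean zero, because it is the expected one-step change in $\psi_k$. Two blocks receive the same positive value with probability at most $n^2/L$. So the mean of $w_k$ is at most $\rho_k(r)+n^2/L$, and the mean of $G_*$ is nonpositive. This contradicts strict positivity and proves the claim.

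Now create one task for each $(k,x,B,t)$ with $\pi(k,x)>0$, $B\subseteq[n]$, $|B|=k$ and $t\in[L]$. Give it threshold $k$, window length $L$ and value $\pi(k,x)/\big(L\binom nk\big)$. The library consists of routes $\mathbf p_1,\dots,\mathbf p_n,\mathbf q_1,\dots,\mathbf q_n$. At this task, $\mathbf p_i$ serves as prescribed by $x_i$. The route $\mathbf q_l$ serves slot $t$ if $l\in B$, and no slot otherwise.

To realize these routes, put all tasks in one cell adjacent to the station. Start the $j$th window at time $(j-1)(L+1)+1$, and let $T=m(L+1)+1$. A route is at the task cell at the two ends of each prescribed slot, and at the station at all other times.

If robot $i$ moves from $\mathbf p_i$ to $\mathbf p_l$, the potential changes by $\mathbb E_\pi G_{il}\le0$. If it moves to any $\mathbf q_l$, the potential changes by $\mathbb E_\pi G_{i0}\le0$. So $\mathbf p$ is an equilibrium. Finally, $f(\mathbf p)\le\bar\rho+n^2/L$ and $f(\mathbf q)=1$. Let $L\to\infty$. ∎

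### 5.3 Convergence Rate

Planning time between episodes is limited. Under the anonymous design, BR approaches the guarantee on average whether or not it has reached an equilibrium.

**Theorem 6.** *In the setting of Theorem 3, use a uniform scheme and put $\gamma=r_{10}$. From any initial profile, the first $M$ profiles of BR satisfy*
$$\frac1M\sum_{u=0}^{M-1}\mathbb Ef(\mathbf p(u))\ge\Big(\rho-\frac{1+(1+\ln n)/\gamma}M\Big)f^*.$$

*Proof.* The deviations of each robot have total weight $1/n$ in (13). A round of BR from $\mathbf p$ therefore raises $\Phi$ by at least $\rho f^*-f(\mathbf p)$ in expectation. After summing over the rounds, it remains to bound the range of $\Phi$.

Couple the runs in (5), using the same draws $(i,l)$ for all tasks. Call an entry *inherited* if it descends from the initial vector. The difference $w_k(X^x_u)-w_k(X^0_u)$ is nonnegative, so $\Phi\ge0$. The difference equals one only if $k$ inherited entries share a positive value.

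The inherited entries describe at most $n$ robots, each following some $\mathbf p_l$. So the differences at time $u$, weighted by the task values, sum to at most $f^*$. They vanish if no inherited entry remains. Symmetric copying preserves the expected number of inherited entries, and each entry is reset with probability $\gamma$ per step. This expected number is therefore $n(1-\gamma)^u$, and
$$\Phi\le f^*\sum_{u\ge0}\min\big(1,n(1-\gamma)^u\big)\le f^*\Big(1+\frac{1+\ln n}\gamma\Big).\qquad∎$$

For the finite $\theta$ in Corollary 1, we have $1/\gamma\le n+2kn(n-1)/(n-k+1)$. So $O(n^3\ln n/\varepsilon)$ rounds bring the average within $\varepsilon f^*$ of the guarantee, and $O(nk\ln n/\varepsilon)$ rounds suffice if $k\le n/2$. These counts are independent of $m$ and $T$, although each round still requires computing a best response.

## 6 Conclusion

We extended the PoA guarantee for the DTE problem from simple tasks to cooperative tasks by changing only the utilities. For threshold tasks, the PoA can be bounded whenever every station has at least $K$ robots. With one sufficiently large station, the best local design achieves $H$ up to an additive constant. With arbitrary route libraries, the single-station optimum is characterized exactly by the random partitions of Section 4.3.

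The new potentials differ from $f$, so log-linear learning on them need not select an optimal plan. A team can, however, use our utilities first and then switch to those of [17]. BR can then only increase $f$, and log-linear learning keeps its asymptotic optimality.

Two questions remain open. The first is whether the exact values in Theorem 5 also hold for the standard action sets. The second is to find the best anonymous design for several stations.
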